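# Ridge Regression in Zero-Padded Convolutional Models: Divergence Away from the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

For a random multichannel circular convolution, the ridge estimator has the same asymptotic error as in a dense linear model. In particular, the ridgeless error is finite unless the ratio $\delta$ of output to input channels equals one. We ask whether this remains true when the signal is extended by zeros at one end instead of periodically. It does not. For kernel width $k$, signal length $T$ and fixed channel counts with $\delta\ne1$, we prove that the variance of the ridge estimator has exact order
$$1+\frac kT\min\{k^{\gamma},\lambda^{-\gamma/(1+\gamma)}\},\qquad \gamma=\frac{\min(1,\delta)}{|\delta-1|},$$
uniformly in $k\le T$ and $0\le\lambda\le1$. When $k$ is proportional to $T$, the ridgeless error therefore grows like $T^\gamma$: the double descent curve of the circular model reappears as an exponent. The proof rests on a factorization of Gaussian triangular block Toeplitz matrices by independent rotations.

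## 1. Introduction

In dense linear models, the error of least squares has a single peak, where the numbers of measurements and unknowns agree. Sahraee-Ardakan et al. (2021) found the same double descent curve for multichannel deconvolution with a long Gaussian kernel. Their convolution is circular, so the problem splits into one dense regression per frequency.

Many convolutions do not wrap around. A system that starts at rest and is observed for a finite time gives a triangular operator, as does a causally padded network layer. The count of measurements and unknowns is unchanged, so one might expect the peak to remain at $\delta=1$. We show that it spreads over an interval of channel ratios, and over all ratios when the kernel is proportionally long.

**Summary of Contributions.** Theorem 1 gives matching upper and lower bounds on the ridge variance for all kernel widths, signal lengths and penalties in $[0,1]$. It also locates the small singular values. Corollary 1 gives the sharp growth exponent of $k$ at which the circular formula stops being valid, and shows that the Bayes estimator also loses a power of the signal-to-noise ratio.

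**Prior Work.** Daniels et al. (2022) extend the equivalence between circular and dense designs to message passing. Rashidi Far et al. (2006) compute spectra of non-circular block Toeplitz channels with a fixed number of large blocks. Huang et al. (2026) show that zero patterns in a design can produce multiple descent.

For scalar random Toeplitz matrices, Bose and Sen (2022) prove that the triangular case has a limiting spectrum. Onatski and Kargin (2024) show that the least singular value of a normalized full rectangular matrix tends to zero, leaving the rate open. Manrique (2026) studies exponential ill-conditioning of square banded matrices. These works do not cover triangular matrices with rectangular blocks.

The closest analogue has independent entries. Cheliotis (2014) realizes the biorthogonal Laguerre ensemble by triangular matrices, and its hard edge exponent (Borodin, 1999) at parameter $1/\gamma$ agrees with ours. That derivation uses a joint density of the entries, whereas our matrix contains only $O(k)$ random variables. Worst-case bounds for causal inverses belong to the matrix corona problem (Treil, 2004; Wahls et al., 2009). We obtain the typical order for a random kernel.

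We borrow three techniques. The recursion in Lemma 1 is the generalized Schur algorithm (Kailath and Sayed, 1995), which is related to the loop factorizations of Pickrell (2009). Looking for independent coefficients in such a recursion follows Killip and Nenciu (2004). Correcting a pointwise pseudoinverse by a $\bar\partial$ equation is standard in corona theory (Treil and Wick, 2005). Our Hankel estimate is the elementary direction of Peller's theorem (Peller, 2003).

**Notation.** For a matrix $M$, $M^+$ is the pseudoinverse and $s_i(M)$ is the $i$th largest singular value. The operator, Frobenius and Schatten norms are $\|M\|$, $\|M\|_F$ and $\|M\|_p$. A standard Gaussian has law $\mathcal{CN}(0,1)$. The coefficient of $z^t$ in $f$ is $[z^t]f$.

For a matrix power series $f$, $\mathcal T_j(f)$ is multiplication by $f$ on vector polynomials modulo $z^j$. It is a lower triangular block Toeplitz matrix, and $\mathcal T_j(fg)=\mathcal T_j(f)\mathcal T_j(g)$.

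## 2. Problem Formulation

Let $K_0,\dots,K_{k-1}\in\mathbb C^{n_y\times n_x}$ have i.i.d. $\mathcal{CN}(0,1/(kn_y))$ entries. We observe
$$Y_t=\sum_{s=0}^{k-1}K_sX_{t+s}+\Xi_t,\qquad 1\le t\le T,\tag{1}$$
where $X_t=0$ for $t>T$. The model of Sahraee-Ardakan et al. is (1) with $X_{t+T}=X_t$. The noise has i.i.d. $\mathcal{CN}(0,\sigma^2)$ entries with $\sigma>0$, and the signal entries have second moment $\sigma_x^2$. Kernel, signal and noise are independent.

Write (1) as $Y=AX+\Xi$. The ridge estimator is $\widehat X=(A^*A+\lambda I)^{-1}A^*Y$, interpreted as $A^+Y$ at $\lambda=0$. Assume $n_x\neq n_y$ and put
$$\delta=\frac{n_y}{n_x},\quad n=\min(n_x,n_y),\quad N=\max(n_x,n_y),\quad r=N-n,\quad \gamma=\frac nr .$$
Almost surely $A^*A$ has $nT$ nonzero eigenvalues $\nu_1\le\dots\le\nu_{nT}$. Define
$$V(\lambda)=\frac1{n_xT}\sum_i\frac{\nu_i}{(\nu_i+\lambda)^2},\qquad \overline V(\lambda)=\frac1{n_xT}\sum_i\frac1{\nu_i+\lambda}.$$
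The error given the kernel is
$$\mathrm{MSE}(\lambda)=\frac{\mathbb E[\|\widehat X-X\|_F^2\mid K]}{n_xT}=\mathrm{bias}+\sigma^2V(\lambda),\qquad 0\le\mathrm{bias}\le\sigma_x^2.\tag{2}$$
In the circular model, $V(0)$ has mean $\delta\gamma$.

## 3. Main Result

### 3.1 Large System Limit

We fix $n_x,n_y$ and allow any $1\le k\le T$. Write $U\lesssim_P W$ if, for each $\varepsilon>0$, there is $C=C(\varepsilon,n_x,n_y)$ such that $\mathbb P(U\le CW)\ge1-\varepsilon$ for every admissible choice of the remaining parameters. Write $\asymp_P$ when both directions hold. In statements involving a fixed $\beta>0$, the constants may also depend on $\beta$.

### 3.2 Asymptotics of the Ridge Estimator

**Theorem 1.** *For $1\le k\le T$ and $0\le\lambda\le1$,*
$$V(\lambda)\asymp_P\overline V(\lambda)\asymp_P 1+\frac kT\min\{k^\gamma,\lambda^{-n/N}\}.\tag{3}$$
*If $k\ge\beta T$, then also $\nu_i\asymp_P(i/k)^{1+\gamma}$ for $1\le i\le\lceil k/2\rceil$.*

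**Corollary 1.**

1. *If $k/T\to\beta>0$ with $\sigma,\sigma_x$ fixed, then $\mathrm{MSE}(0)$ has exact order $T^\gamma$ in probability.*
2. *Let $k=\lceil T^a\rceil$ with $0<a\le1$, and let $T\to\infty$. If $a<r/N$, then $V(0)\to\delta\gamma$ in probability. If $a>r/N$, then $V(0)\asymp_P T^{aN/r-1}\to\infty$.*
3. *Let $\delta>1$, $k\ge\beta T$ and $k^{-1-\gamma}\le\sigma^2\le1$. For an i.i.d. standard Gaussian signal, the minimum mean squared error over all estimators is $\asymp_P(\sigma^2)^{1-1/\delta}$.*

**Remark 1.** The circular error formula is stated with $T\to\infty$ before the channel counts grow. By part 1, this inner limit is infinite for the ridgeless padded model at every $\delta\ne1$. For $a<1$, the divergence condition in part 2 reads $1-a<\delta<1/(1-a)$.

**Remark 2.** For $\delta>1$, least squares in the circular model has average error $\delta\gamma\sigma^2$. Part 3 shows that no estimator recovers this linear dependence on $\sigma^2$ after padding.

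## 4. Proof

### 4.1 Proof Overview

Let $G(z)=\sum_{t\ge0}G_tz^t$ be a formal series with independent standard Gaussian $N\times n$ coefficients. Let $H$ be its truncation to degrees below $k$. Reversing time if $n_y>n_x$, and transposing otherwise, we may take
$$A=(kn_y)^{-1/2}\mathcal T_T(H).$$
Set $\tau_m=m^{-1/2}(k/m)^{\gamma/2}$. Then
$$\nu_i^{-1}=kn_y\,s_i(\mathcal T_T(H)^+)^2,\qquad k\tau_m^2=(k/m)^{1+\gamma}.\tag{4}$$

We first factor $G$ using independent rotations. The $j$th rotation shrinks squared residuals by about $j/(j+\gamma)$, which produces the exponent (Lemmas 1 and 2). For the upper bound, we construct a left inverse from the pointwise pseudoinverse and a Hankel correction (Lemmas 3 and 4). For the lower bound, we couple many copies of $G$ so that at most one can have a small inverse (Lemmas 5 and 6).

### 4.2 Main Technical Lemmas

Let $D(z)=\operatorname{diag}(I_n,zI_r)$ and $G^{(0)}=G$. Given $G^{(j-1)}(0)=\binom{R_{j-1}}{g_j}$, with $R_{j-1}$ of size $n\times n$, define
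$$\alpha_j=g_jR_{j-1}^{-1},\qquad R_j=(I+\alpha_j^*\alpha_j)^{1/2}R_{j-1},\qquad \kappa_j=g_jR_j^{-1},$$
$$U_j=\begin{pmatrix}(I-\kappa_j^*\kappa_j)^{1/2}&-\kappa_j^*\\ \kappa_j&(I-\kappa_j\kappa_j^*)^{1/2}\end{pmatrix},\qquad G^{(j)}=D^{-1}U_j^*G^{(j-1)}.$$
The matrix $U_j$ is unitary and $U_j^*G^{(j-1)}(0)=\binom{R_j}0$. Hence $G^{(j)}$ is a power series with upper constant block $R_j$. Put
$$S_j=R_j^*R_j,\qquad \Theta_j=U_1D\cdots U_jD,\qquad \Psi_{i,j}=z^{j-i}(U_{i+1}D\cdots U_jD)^{-1}.$$
Then $G=\Theta_jG^{(j)}$. Both $\Theta_j$ and $\Psi_{i,j}$ are polynomials that are unitary on the unit circle.

**Lemma 1 (Independent rotations).**

(a) *Given $\mathcal F_j=\sigma(R_0,g_1,\dots,g_j)$, all coefficient entries of $G^{(j)}$ outside $R_j$ are i.i.d. standard Gaussian. The matrix $S_j$ is Wishart with $n+rj$ degrees of freedom.*

(b) *The $\kappa_j$ are independent and symmetrically distributed, with $\mathbb E\kappa_j\kappa_j^*=\frac{\gamma}{j+\gamma}I$ and $\mathbb E\|\kappa_j\|^4\le Cj^{-2}$.*

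(c) *If $P_{i,j}$ is the orthogonal projection onto the range of $\mathcal T_j(G^{(i)})$, then*
$$P_{0,j}=\mathcal T_j(\Theta_j)\mathcal T_j(\Theta_j)^*,\qquad \|(I-P_{i,j})u\|=\|\mathcal T_j(\Psi_{i,i+j})u\|.$$

(d) $\det(\mathcal T_j(G)^*\mathcal T_j(G))\ge\prod_{i=1}^j\det S_i$.

*Proof.* (a) Each step reveals $g_j$, applies an $\mathcal F_j$-measurable unitary to the unrevealed coefficients, and relabels them. This preserves their conditional law. Also $S_j=S_{j-1}+g_j^*g_j$.

(b) We claim that $R_j$ is independent of $\alpha_1,\dots,\alpha_j$, with density proportional to $|\det R|^{2rj}e^{-\|R\|_F^2}$. This holds for $j=0$. The substitutions $g_j=\alpha_jR_{j-1}$ and $R_{j-1}=(I+\alpha_j^*\alpha_j)^{-1/2}R_j$ have Jacobians $|\det R_{j-1}|^{2r}$ and $\det(I+\alpha_j^*\alpha_j)^{-n}$. By induction, given the earlier $\alpha$'s, the density of $(R_j,\alpha_j)$ is proportional to
$$|\det R_j|^{2rj}e^{-\|R_j\|_F^2}\,\det(I+\alpha_j^*\alpha_j)^{-(n+rj)}.$$
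This proves the claim, and also the independence and symmetry of $\kappa_j=\alpha_j(I+\alpha_j^*\alpha_j)^{-1/2}$.

Next, $\kappa_j\kappa_j^*=g_jS_j^{-1}g_j^*$ is a corner of a uniformly random rank $n$ projection in $\mathbb C^{n+rj}$. Its mean is scalar and its diagonal entries are $\mathrm{Beta}(n,rj)$, which gives the moments.

(c) Take $i=0$; other $i$ are identical. Multiplication by $\Theta_j$ is an isometry of the $\mathbb C^N$-valued Hardy space $\mathcal H$. Its range has codimension $rj$ and contains $z^j\mathcal H$. Thus $\Theta_j\mathcal H\ominus z^j\mathcal H$ has dimension $nj$. It contains the $nj$-dimensional range of $\mathcal T_j(G)$, so the two spaces agree.

Compressing the projection onto $\Theta_j\mathcal H$ to degrees below $j$ gives the first identity. The distance from $u$ to $\Theta_j\mathcal H$ is the norm of the negative Fourier part of $\Theta_j^{-1}u=z^{-j}\Psi_{0,j}u$. This gives the second.

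(d) The first $n$ columns of $\Theta_j$ are orthonormal polynomials of degree below $j$. By the isometry, their matrix of inner products with $z^tG$ is $R_j$ for $t=0$ and zero for $t\ge1$. So the component of the first block column of $\mathcal T_j(G)$ orthogonal to the other block columns has Gram matrix at least $S_j$. Those other columns form a copy of $\mathcal T_{j-1}(G)$, and induction finishes the proof. ∎

**Lemma 2 (Decay of products).** *Let $q\ge1$ be an integer, $0\le i<j$, $\ell\ge\max(i,1)$ and $|z|^2\le1-1/\ell$. Then*
$$\mathbb E\|\Psi_{i,j}(z)\|^{2q}\le C_q(\ell/j)^{q\gamma}.$$

*Proof.* All factors $zD^{-1}U_t^*$ are contractions. We may therefore assume $j>i=\lceil C_1\ell\rceil$, for a large constant $C_1$. Fix a unit vector $v$ and write $\binom{x_j}{y_j}=\Psi_{i,j}(z)v$. Then
$$x_j=z\big((I-\kappa_j^*\kappa_j)^{1/2}x_{j-1}+\kappa_j^*y_{j-1}\big),\qquad y_j=(I-\kappa_j\kappa_j^*)^{1/2}y_{j-1}-\kappa_jx_{j-1}.$$
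Apply to both expressions the expansion
$$|u+w|^{2q}=|u|^{2q}+2q|u|^{2q-2}\operatorname{Re}\langle u,w\rangle+O\big(|w|^2(|u|+|w|)^{2q-2}\big).$$
The middle term is odd in $\kappa_j$ and has mean zero. With $\eta_j=(\ell/j)^{1/q}$, we have
$$|x|^2|y|^{2q-2}\le\eta_j|y|^{2q}+\eta_j^{1-q}|x|^{2q},\qquad \eta_j^{1-q}/j=\eta_j/\ell.$$
By Lemma 1(b), $a_j=\mathbb E|x_j|^{2q}$ and $b_j=\mathbb E|y_j|^{2q}$ therefore satisfy
$$a_j\le\Big(1-\frac1\ell\Big)a_{j-1}+\frac{C_0}j(a_{j-1}+b_{j-1}),\tag{5}$$
$$b_j\le\Big(1-\frac{q\gamma}j+\frac{C_0\eta_j}j\Big)b_{j-1}+\frac{C_0\eta_j}\ell a_{j-1},$$
with $C_0$ independent of $C_1$. For large $C_1$, the combination $f_j=b_j+2C_0\eta_ja_j$ obeys
$$f_j\le(1-q\gamma/j+C\eta_j/j)f_{j-1}.$$
Since $\sum_{j\ge\ell}\eta_j/j\le q+1$, we get $b_j\le M(\ell/j)^{q\gamma}$ for all $j\ge i$, with a constant $M$.

Enlarge $M$ so that this bound also holds for $a_i$. It then propagates to all $a_j$ by (5), because $1-1/\ell+2C_0/j\le(1-1/j)^{q\gamma}$ for $j\ge C_1\ell$. ∎

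Almost surely $H(z)$ has rank $n$ at every $z\in\mathbb C$, since rank loss at a given point has complex codimension $r+1\ge2$. The Smith normal form gives a polynomial matrix $\binom W{B_0}$, invertible everywhere, with $WH=I$ and $B_0H=0$.

By the matrix Fejér–Riesz theorem, the positive definite trigonometric polynomial $B_0B_0^*$ equals $OO^*$ on the circle, where $O$ is a polynomial invertible on the closed disc. Then $B=O^{-1}B_0$ is analytic of rank $r$ on the closed disc, $BH=0$, and $BB^*=I$ on the circle. Its rows span the left kernel of $H$, so
$$H^+=W+\Phi B,\qquad\text{where }\Phi=(H^+-W)B^+ .\tag{6}$$
Set $F=\bar\partial\Phi=(\bar\partial H^+)B^+$. Fix $p\in(1,2)$ such that
$$2/(1+\gamma)<p<2(r+1)/3.$$
For $r=1$ take $p=5/4$, and otherwise take $p$ near $2$.

**Lemma 3 (Size of the correction).** *For $|z|<1$ and $\ell=\min\{k,(1-|z|^2)^{-1}\}$,*
$$\mathbb E\|F(z)\|^p\le C\ell^{p/2}(k/\ell)^{p\gamma/2}.$$

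*Proof.* Below, $\xi$ denotes a random variable, changing from line to line, each of whose moments is bounded uniformly in $k$ and $z$.

By Lemma 1(c), the columns of $\Theta_k$ modulo $z^k$ lie in the range of $\mathcal T_k(H)$. Hence $B\Theta_k=z^kB_1$ with $B_1$ analytic. The maximum principle gives $\|B_1\|\le1$. Since $B=B_1\Psi_{0,k}$, Lemma 2 and $\|B\|\le1$ yield
$$\|B(z)\|^2\le\xi(\ell/k)^\gamma .$$

By (6) and $H^+B^*=0$,
$$\Big|\det\binom WB\Big|^2=\frac{\det BB^*}{\det H^*H}.$$
The logarithm of the left side is harmonic. With $\pi_z$ the Poisson measure at $z$, this gives
$$\frac{\det H(z)^*H(z)}{\det B(z)B(z)^*}=\exp\int\log\det H^*H\,d\pi_z\le\xi k^n.$$
The last step uses Jensen's inequality and the fact that $H/\sqrt k$ is standard Gaussian at each point of the circle.

The entries of $H(z)$ have variance comparable to $\ell$, and those of $H'(z)$ have variance at most $C\ell^3$. Let $Z$ be $H(z)$ scaled to unit variance. As $n-(r-1)\gamma=\gamma$,
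$$\|B^+\|^2\le\frac{\|B\|^{2r-2}}{\det BB^*}\le\frac{\xi\,(k/\ell)^\gamma}{\det Z^*Z}.$$
Since $\bar\partial H^+=(H^*H)^{-1}H'^*(I-HH^+)$, we obtain
$$\|F\|\le\xi\,\ell^{1/2}(k/\ell)^{\gamma/2}\operatorname{tr}\big((Z^*Z)^{-1}\big)(\det Z^*Z)^{-1/2}.$$
The diagonal entries of $(Z^*Z)^{-1}$ are inverse Gamma variables of shape $r+1$. The determinant is a product of independent Gamma variables of shapes $r+1,\dots,N$. By Hölder's inequality, the product of the last two factors has all moments of order below $2(r+1)/3$. A second application absorbs $\xi$. ∎

**Lemma 4 (Decomposition of the inverse).** *Let $e_k$ be the average of $\|H^+\|_F^2$ over the circle, so that $\mathbb Ee_k=\gamma/k$. Then $\mathcal T_T(H)^+=L_0-L_1$ with $\|L_0\|_F^2\le Te_k$. For each $1\le m\le k$, the matrix $L_1$ differs by rank at most $n(m-1)$ from a matrix $L_{1,m}$ satisfying*
$$\mathbb E\|L_{1,m}\|_p^p\le Cm\tau_m^p.$$

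*Proof.* It suffices to decompose some left inverse, because multiplying it by the projection onto the range gives the pseudoinverse.

Let $P_-$ and $P_+$ retain the negative and nonnegative Fourier modes. By (6),
$$W_a=z^aH^+-P_-(z^a\Phi)B=z^aW+P_+(z^a\Phi)B$$
is analytic and satisfies $W_aH=z^aI$. So if $y=\mathcal T_T(H)x$, then $[z^{T-1}]W_ay=x_{T-1-a}$ for $0\le a<T$. Up to the order of the rows, this defines a left inverse $L_0-L_1$, with
$$(L_0y)_a=[z^{T-1-a}]H^+y,\qquad (L_1y)_a=\sum_{b\ge0}\Phi_{-a-b-1}\,[z^{T+b}]By.$$
Parseval's identity gives the bound on $L_0$.

The map $y\mapsto([z^{T+b}]By)_b$ is a contraction. Green's formula gives $\Phi_{-j-1}=\int z^jF\,d\mu$, where $\mu$ is normalized area measure on the disc. Let $L_{1,m}$ retain the block rows $a\ge m-1$ of $L_1$. Then
$$\|L_{1,m}\|_p\le\|\Gamma[z^{m-1}F]\|_p,\qquad \Gamma[f]=\Big(\int z^{a+b}f\,d\mu\Big)_{a,b\ge0}.$$

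Put $u=1-|z|^2$. The matrix $(z^{a+b})$ has rank one and trace norm $1/u$, so $\|\Gamma[f]\|_1\le\int|f|u^{-1}d\mu$ for scalar $f$. Bessel's inequality for the functions $\sqrt{j+1}\,\bar z^j$ gives $\|\Gamma[f]\|_2^2\le\int|f|^2d\mu$. Riesz–Thorin interpolation for Schatten classes, applied to $uf$ with the measure $u^{-2}d\mu$, yields
$$\|\Gamma[f]\|_p^p\le\int|f|^pu^{p-2}d\mu.$$
Apply this entrywise and use Lemma 3. With $\rho=p(1+\gamma)/2>1$,
$$\mathbb E\|L_{1,m}\|_p^p\le Ck^{p\gamma/2}\int_{1/k}^1e^{-mu/2}u^{\rho-2}du+Ck^{p/2}\int_0^{1/k}u^{p-2}du\le Cm\tau_m^p+Ck\tau_k^p.$$
Finally, $m\tau_m^p$ decreases in $m$. ∎

For the lower bound, split $\Theta_m=(\theta_1,\theta_2)$ into $n$ and $r$ columns, and set $Q_i=\mathcal T_m(\theta_i)$. By Lemma 1(c), $Q_1Q_1^*+Q_2Q_2^*$ is the projection onto the range $\mathcal V$ of $\mathcal T_m(G)$. Let $\Lambda$ be the restriction of $Q_1Q_1^*$ to $\mathcal V$, so that $0\preceq\Lambda\preceq I$.

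**Lemma 5 (Mixing of the two blocks).** *For each $\varepsilon>0$ there is $c_1\in(0,1/2)$ such that, for every $m\ge1/c_1$, with probability at least $1-\varepsilon$, at least $c_1m$ eigenvalues of $\Lambda$ lie in $[c_1,1-c_1]$.*

*Proof.* The polynomial $\theta_1=\sum_{t<m}\theta_{1,t}z^t$ satisfies $\sum_t\|\theta_{1,t}\|_F^2=n$. Therefore
$$\operatorname{tr}(I-\Lambda)=nm-\|Q_1\|_F^2=\sum_tt\|\theta_{1,t}\|_F^2 .$$
Lemma 1(a) gives $\theta_1R_m=\mathbb E[G\mid\mathcal F_m]$, so $\mathbb E\|\theta_{1,t}R_m\|_F^2\le nN$. Also $\mathbb E\|R_m^{-1}\|_F^2=\gamma/m$. By Markov's inequality, for small $\eta=\eta(\varepsilon)$ and $m\ge1/\eta$, with probability at least $1-\varepsilon/2$ we have $\sum_{t<\eta m}\|\theta_{1,t}\|_F^2\le1/2$. On this event $\operatorname{tr}(I-\Lambda)\ge\eta m/2$.

Next, $\theta_1=Gx$ modulo $z^m$ for some $n\times n$ polynomial $x$. Since $\theta_2(0)=0$, we have $G(0)=\theta_1(0)R_m$, and thus $x(0)=R_m^{-1}$. Lemma 1(d) gives
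$$\det\Lambda=\det Q_1^*Q_1\ge\prod_{j=1}^m\frac{\det S_j}{\det S_m}.$$
As $\mathbb E\log\det S_j=n\log j+O(1)$, the nonnegative variable $-\log\det\Lambda$ has mean at most $Cm$.

For small $c_1$, with probability at least $1-\varepsilon/2$, there are therefore at most $\eta m/8$ eigenvalues below $c_1$. The eigenvalues above $1-c_1$ contribute at most $c_1nm\le\eta m/8$ to $\operatorname{tr}(I-\Lambda)$. So at least $\eta m/4\ge c_1m$ eigenvalues lie in between. ∎

**Lemma 6 (Small singular values).** *For $1\le i\le\lceil k/2\rceil$, we have $\tau_i\lesssim_P s_i(\mathcal T_T(H)^+)$.*

*Proof.* The restriction of $\mathcal T_T(H)$ to multiples of $z^{T-k}$ is a copy of $\mathcal T_k(G)$. By the min-max principle, it suffices to treat that matrix.

Fix $\varepsilon$, take $c_1$ from Lemma 5, and put $m=\lceil4/c_1\rceil i$. Constants may now depend on $\varepsilon$. If $m>k$, then $\tau_i\le Ck^{-1/2}$. The claim follows because the $i$th smallest squared singular value is at most $2\|\mathcal T_k(G)\|_F^2/k\lesssim_Pk$. So assume $m\le k$.

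*The coupling.* For $|\omega|=1$, set
$$\Theta^\omega=(\theta_1,\omega\theta_2),\qquad G_\omega=\Theta^\omega G^{(m)},\qquad M_\omega=\mathcal T_k(G_\omega)^+.$$
By Lemma 1(a), $G_\omega$ has the law of $G$. The range of $\mathcal T_m(G_\omega)$ is contained in $\mathcal V$, and equals it by dimension.

Each $M_\omega\mathcal T_k(\Theta^\omega)$ is a left inverse of $\mathcal T_k(G^{(m)})$. Hence, for $\omega\ne\omega'$, the difference
$$\Delta=M_\omega\mathcal T_k(\Theta^\omega)-M_{\omega'}\mathcal T_k(\Theta^{\omega'})$$
satisfies $\Delta=\Delta(I-P_{m,k})$. Also $s_{2i-1}(\Delta)\le s_i(M_\omega)+s_i(M_{\omega'})$.

*An identity.* Let $J$ be multiplication by $z^{k-m}$, from polynomials modulo $z^m$ to polynomials modulo $z^k$. Then $\mathcal T_k(f)J=J\mathcal T_m(f)$ for every $f$. Define on $\mathcal V$
$$\Upsilon=\binom{\omega'Q_1^*(I-\Lambda)}{-Q_2^*\Lambda}.$$
Direct multiplication gives $\Upsilon^*\Upsilon=\Lambda(I-\Lambda)\preceq I$ and
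$$\mathcal T_m(\Theta^{\omega'})\Upsilon=0,\qquad \mathcal T_m(\Theta^\omega)\Upsilon=(\omega'-\omega)\Lambda(I-\Lambda).$$
For $v=\mathcal T_m(G_\omega)x\in\mathcal V$ we have $M_\omega Jv=Jx$. Consequently
$$(\omega'-\omega)\Lambda(I-\Lambda)=\mathcal T_m(G_\omega)J^*\,\Delta\,(I-P_{m,k})J\,\Upsilon .$$
Weyl's product inequality and $s_i(M)\le\|M\|_F/\sqrt i$ now give
$$|\omega'-\omega|\,s_{4i}(\Lambda(I-\Lambda))\le\frac{\|\mathcal T_m(G_\omega)\|_F\,\|(I-P_{m,k})J\|_F}{i}\big(s_i(M_\omega)+s_i(M_{\omega'})\big).\tag{7}$$

*The estimate.* We have $\mathbb E\|\mathcal T_m(G_\omega)\|_F^2\le Cm^2$. By Lemma 1(c),
$$\mathbb E\|(I-P_{m,k})J\|_F^2\le m\sum_{t<m}\mathbb E\|[z^t]\Psi_{m,m+k}\|_F^2\le Cm(m/k)^\gamma.$$
The last step uses Parseval's identity on the circle $|z|^2=1-1/(2m)$ and Lemma 2. Thus the fraction in (7) has expectation at most $C/\tau_i$.

Let $\omega$ range over the $h$th roots of unity, where $h=\lceil1/\varepsilon\rceil$. By Lemma 5 and Markov's inequality, there is $c>0$ such that, with probability at least $1-2\varepsilon$, every distinct pair satisfies $s_i(M_\omega)+s_i(M_{\omega'})\ge2c\tau_i$. On that event at most one $\omega$ has $s_i(M_\omega)<c\tau_i$. All the $M_\omega$ have the same law, so
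$$\mathbb P\big(s_i(M_1)<c\tau_i\big)\le1/h+2\varepsilon\le3\varepsilon.\qquad∎$$

### 4.3 Proof of Theorem 1

*Eigenvalues.* Given $i\le nT$, put $j=\lceil i/(n+2)\rceil$ and $m=\min(j,k)$. Lemma 4 and Weyl's inequality give
$$s_i(\mathcal T_T(H)^+)\le s_j(L_0)+s_j(L_{1,m})\lesssim_P\sqrt{T/(kj)}+(m/j)^{1/p}\tau_m .$$
If $j>k$, the last term is at most $j^{-1/2}$ and is absorbed by the first. By (4) and Lemma 6,
$$\nu_i^{-1}\lesssim_P\frac Ti+\Big(\frac ki\Big)^{1+\gamma}\quad(i\le nT),\qquad \nu_i\lesssim_P\Big(\frac ik\Big)^{1+\gamma}\quad(i\le\lceil k/2\rceil).\tag{8}$$
This proves the assertion about $\nu_i$ when $k\ge\beta T$. Since $\mathbb E\sum_i\nu_i\le n_xT$, we also have $\nu_{\lceil nT/2\rceil}\lesssim_P1$.

From now on, let
$$m=\max\{1,\lceil k\lambda^{1/(1+\gamma)}\rceil\},\qquad b=(k/m)^{1+\gamma}.$$
The right side of (3) is comparable to $1+mb/T$. We have $\lambda\le1/b$, and $\lambda\ge2^{-1-\gamma}/b$ when $m\ge2$. As $V\le\overline V$, it remains to bound $\overline V$ above and $V$ below.

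*Upper bound.* If $m=1$, then
$$\sum_i\nu_i^{-1}\le Ck\big(\|L_0\|_F^2+\|L_{1,1}\|_p^2\big)\lesssim_PT+b.$$
If $m\ge2$, use Weyl's inequality and $\min(x^2,\lambda^{-1})\le\lambda^{p/2-1}x^p$ to get
$$\sum_i\frac1{\nu_i+\lambda}\le C\Big(k\|L_0\|_F^2+\frac m\lambda+\lambda^{p/2-1}k^{p/2}\|L_{1,m}\|_p^p\Big)\lesssim_PT+mb.$$

*Lower bound.* Sum the inequality $\nu/(\nu+\lambda)^2\ge1/(2\nu+2\lambda^2/\nu)$ over the indices from $\lceil i/2\rceil$ to $i$. This gives
$$n_xT\,V(\lambda)\ge\frac{i}{4(\nu_i+\lambda^2/\nu_{\lceil i/2\rceil})}.$$
For $i=\lceil nT/2\rceil$ the denominator is $\lesssim_P1$, so $1\lesssim_PV(\lambda)$. If $mb\ge T$, take $i=\lceil m/2\rceil$ instead. By (8) the denominator is $\lesssim_P1/b$, so $mb/T\lesssim_PV(\lambda)$. ∎

### 4.4 Proof of Corollary 1

Part 1 and the divergent case of part 2 follow from (2) and (3), since $1+\gamma=N/r$. For part 3, the Gaussian posterior covariance shows that the minimum error is $\sigma^2\overline V(\sigma^2)$, and (3) applies.

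Now suppose $a<r/N$. We first need a law of large numbers. The correlation of $H/\sqrt k$ at two frequencies has mean square $1/k$, whether we average over the circle or over the $T$ Fourier frequencies. For Gaussian arrays with entrywise correlation $\varrho$, the Hermite expansion gives $|\operatorname{Cov}(\phi(Z),\phi(Z'))|\le|\varrho|\operatorname{Var}\phi(Z)$. Thus both frequency averages of $\phi(H/\sqrt k)$ converge in probability to $\mathbb E\phi(Z)$ for bounded $\phi$. Truncation extends this to integrable $\phi$.

In particular $ke_k\to\gamma$. Lemma 4 then gives
$$\sqrt{V(0)/\delta}\le\sqrt{ke_k}+O_P\big(\sqrt{k^{1+\gamma}/T}\big)=\sqrt\gamma+o_P(1).$$

For the reverse bound, $A$ differs from its circular version by rank at most $Nk=o(T)$. By interlacing, $(n_xT)^{-1}\sum_i\min(\nu_i^{-1},M)$ has the same limit in both models for each fixed $M$. By the law of large numbers above, this limit exists and increases to $\delta\gamma$ as $M\to\infty$. ∎

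## 5. Conclusion

**Summary.** One-sided zero padding adds a term of order $(k/T)\min\{k^\gamma,\lambda^{-n/N}\}$ to the ridge variance. With twice as many output as input channels, the circular ridgeless formula fails once $k$ grows faster than $T^{1/2}$. With a channel ratio of $10/9$, it fails beyond $T^{1/10}$.

**Future work.** Our bounds determine orders of magnitude, and their constants depend on the channel counts. It remains to find the limiting law of $T^{-\gamma}V(0)$ and to track that dependence. The proof does not cover centered padding, non-Gaussian kernels or $\delta=1$.
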